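# Characterizing the Regret of Mixed Policies: The Long-Horizon Exponent Is a Trek Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that chooses where to intervene and what to observe can use a causal diagram to discard options that are never needed. We determine how hard the remaining learning problem is. Fix any acyclic diagram with unobserved confounders, any intervenable variables, and any contexts. Let the reward be binary, let the other variables take $k$ values, and let all variables be recorded at the end of each round. Unless passive observation is always optimal, we prove that the minimax regret lies between $\sqrt{k^{w-\alpha}T}$ and $O(\sqrt{k^{w}T\log T})$, for every $\alpha>0$, all large $k$, and all horizons $T$ above a fixed power of $k$. The integer $w$ is the largest *width* of a possibly-optimal schedule of interventions. The width of a given schedule is computable in polynomial time. It counts disjoint treks from the agent's history to a confounded component and its parents. The bounds are statistical, and their constants depend on the diagram.

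## 1 Introduction

An agent that knows the causal structure of its environment, but not the mechanisms, must find good behavior by trial. Causal inference describes what all such environments have in common [1], and bandit theory measures what the trials cost [2]. A basic question joining the two fields is how this cost depends on the structure.

Several lines of work use a diagram to lower the cost. Causal bandit algorithms share data between interventions [3, 4]. Lee and Bareinboim showed that many intervention sets can be discarded in advance [5]. They extended this idea to *mixed policies*, which select both the variables to control and the contexts that each action reads, with the aim of speeding up learning [6]. Later work examined which observations can be dropped [7, 8]. Zhang and Bareinboim obtained sublinear regret for dynamic treatment regimes [9] and for mixed policy scopes [10]. The latter is the closest earlier result. Its bound grows with the size of the probability tables of confounded components. To our knowledge, matching upper and lower bounds for mixed policies on a general diagram have not been published.

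A diagnostic problem shows why the obvious counts fail. A condition $W$ causes test results $C_1,\dots,C_\ell$. The outcome $Y$ depends on $W$, on a treatment $X$, and on independent factors $Z_1,\dots,Z_\ell$. Only the tests can be read before treatment, while $W$ and the $Z_i$ are recorded afterwards. There are $k$ treatments, a decision rule has $k^\ell$ entries, and the outcome table has $k^{\ell+2}$ rows. Our theorem gives regret about $\sqrt{k^2T}$ for every $\ell\ge1$. If $W$ is an unrecorded confounder instead, the regret is about $\sqrt{k^{\ell+1}T}$.

**Contributions.** We find the exponent of $k$ in the long-horizon minimax regret for every diagram, assuming that all variables are recorded after each round.

1. We define a graphical width through trek separation, a notion developed for covariance ranks in Gaussian models [11].
2. We give a learner that attains this exponent and plays only possibly-optimal schedules.
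3. We prove a matching lower bound against all learners, including those that experiment with dominated or redundant scopes.

**Preliminaries.** Let $\mathcal G$ be an acyclic diagram with directed and bidirected edges on a set $\mathbf V$ of $n\ge2$ variables. The reward is $Y\in\{0,1\}$. The intervenable and contextualizable sets are $\mathbf X^\star,\mathbf C^\star\subseteq\mathbf V\setminus\{Y\}$.

A structural causal model (SCM) on $\mathcal G$ has finite domains and mutually independent exogenous variables. Each mechanism may read its parents. Two mechanisms share an exogenous argument only if a bidirected edge joins them. The sets $\mathrm{Pa}(\cdot)$ and $\mathrm{An}(\cdot)$ include their arguments. A *c-component* is a connected component under bidirected edges.

A mixed policy replaces some mechanisms in $\mathbf X^\star$ by decision rules that read variables in $\mathbf C^\star$, keeping the induced graph acyclic [6]. Its expected reward is $\mu_\pi$. We use three standard facts.

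- For a deterministic policy, $P_\pi(v)=\pi(v)Q(v)$. Here $\pi(v)\in\{0,1\}$ indicates that the actions in $v$ obey $\pi$, and $Q(v)$ is the probability of the remaining values under the corresponding hard intervention.
- Fix a topological order, and let $\mathbf D_Z$ be the c-component of $Z$ among the variables up to $Z$. The law of $Z$ given its predecessors depends only on $\mathrm{Pa}(\mathbf D_Z)\setminus\{Z\}$ [12].
- Two sets are independent given $\mathbf Z$ unless a walk joins them whose colliders lie in $\mathbf Z$ and whose other vertices lie outside $\mathbf Z$. This is the walk form of d-separation [13]. Walks may repeat vertices.

## 2 Schedules and Width: Definitions & Basic Results

Extra contexts never lower an optimal reward. We therefore organize the policy space by the order of actions, and let each action see all that it can.

**Definition 1 (Schedule).** A *schedule* $\sigma=(X_1,\dots,X_m)$ is a list of distinct intervenable variables, possibly empty. The other variables are *natural*. The graph $\mathcal G_\sigma$ is $\mathcal G$ without the edges, directed or bidirected, that point into an action. A natural variable in $\mathbf C^\star$ is *available* to $X_t$ if it descends in $\mathcal G_\sigma$ from none of $X_t,\dots,X_m,Y$. Let $\mathbf C_t$ be the set of available contexts, and let $\mathbf A_t=\mathrm{An}(\mathbf C_t)$ in $\mathcal G_\sigma$.

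Every natural context in $\mathbf A_t$ belongs to $\mathbf C_t$. A *$\sigma$-policy* chooses each $X_t$ as a function of $\mathbf C_t$ and of shared randomness independent of the model. Its best expected reward $\mu^*_\sigma$ is attained deterministically.

A mixed policy *follows* $\sigma$ if its actions are $X_1,\dots,X_m$ and they occur in this order in some topological order of its induced graph. Every mixed policy follows a schedule, and deterministic $\sigma$-policies follow $\sigma$. A policy following $\sigma$ earns at most $\mu^*_\sigma$, because those of its actions that are ancestors of $Y$ read only available contexts and earlier such actions.

Fix a nonempty set $\mathbb S$ of schedules, and allow the policies that follow one of them. Taking all schedules gives the whole mixed policy space. Write $\mu^*=\max_{\sigma\in\mathbb S}\mu^*_\sigma$.

In each round the learner picks an allowed policy $\pi_s$. Fresh exogenous values are drawn, and at the end of the round the learner sees all of $\mathbf V$. The minimax regret is
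$$\mathrm{Reg}(k,T)=\inf_{\text{learner}}\ \sup_{\mathcal M}\ \mathbb E\sum_{s=1}^T(\mu^*-\mu_{\pi_s}).$$
The supremum is over SCMs on $\mathcal G$ whose endogenous variables other than $Y$ take $k\ge2$ values. Exogenous domains may have any finite size.

**Definition 2 (Possibly-Optimal Schedule).** Two schedules are *equivalent* if their optimal rewards agree in every SCM on $\mathcal G$. A schedule $\sigma\in\mathbb S$ is *possibly optimal* if, in some SCM, $\mu^*_\sigma>\mu^*_\tau$ for every $\tau\in\mathbb S$ not equivalent to $\sigma$. Domain sizes are unrestricted in this definition.

This adapts [6, Def. 5], with equivalence classes handling ties.

**Proposition 1.** *In every SCM, some possibly-optimal schedule attains $\mu^*$.*

Next we identify the variables that matter within a schedule, in the spirit of requisite observations [13, 14]. All graphical notions now refer to $\mathcal G_\sigma$. A walk through natural variables is *$t$-open* if its colliders lie in $\mathbf C_t$ and its other interior vertices lie outside $\mathbf C_t$.

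**Definition 3 (Relevant and Live Variables).** The *relevant* variables form the smallest set that contains $Y$ and obeys two rules.

- **(R1)** Parents of relevant variables are relevant.
- **(R2)** If $X_t$ is relevant, and a $t$-open walk with an arrowhead at $C\in\mathbf C_t$ joins $C$ to a relevant natural variable outside $\mathbf A_t$, then $C$ is relevant.

Let $\mathbf R$ be the set of relevant natural variables. For a relevant action $X_t$, the *history* $\mathbf H_t$ consists of the relevant members of $\mathbf C_t\cup\{X_1,\dots,X_t\}$. A variable in $\mathbf R\setminus\mathbf C_t$ is *live at $t$* if a $t$-open walk, possibly of length zero, joins it to $\mathbf R\setminus\mathbf A_t$.

A live variable is unseen when $X_t$ is chosen, but may still be informative about what follows. Call a deterministic $\sigma$-policy *reduced* if its irrelevant actions are constant and its other actions read only relevant contexts.

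**Proposition 2.** *Some reduced policy attains $\mu^*_\sigma$.*

A *trek* from $\mathbf H$ to $\mathbf B$ is a pair of directed paths, possibly of length zero. Its left side ends in $\mathbf H$ and its right side ends in $\mathbf B$. The two sides start at the same vertex or at the two ends of a bidirected edge.

**Definition 4 (Width).** The *trek rank* $r(\mathbf H,\mathbf B)$ is the largest number of treks from $\mathbf H$ to $\mathbf B$ whose left sides are pairwise vertex-disjoint and whose right sides are pairwise vertex-disjoint. The *width* of $\sigma$ is
$$w(\sigma)=\max\ r\big(\mathbf H_t,\mathrm{Pa}(\mathbf D)\big).$$
The maximum is over relevant actions $X_t$ and c-components $\mathbf D$ of $\mathcal G_\sigma[\mathbf R]$ such that $\mathrm{Pa}(\mathbf D)$ contains a variable live at $t$. An empty maximum is zero.

Treks are paths in a graph with a reversed left copy and a right copy of $\mathcal G_\sigma$. By Menger's theorem, as in [11], $r(\mathbf H,\mathbf B)$ is the minimum of $|\mathbf S_1|+|\mathbf S_2|$ over pairs such that every trek meets $\mathbf S_1$ on its left side or $\mathbf S_2$ on its right side. Reachability and maximum flow thus compute $w(\sigma)$ in polynomial time.

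**Theorem 1.** *Fix $\langle\mathcal G,Y,\mathbf X^\star,\mathbf C^\star\rangle$ and $\mathbb S$. Let $w$ be the largest width of a possibly-optimal schedule, and suppose $w\ge1$. For every $\alpha>0$, all sufficiently large $k$, and all $T\ge k^{8n^2}$,*
$$\sqrt{k^{\,w-\alpha}\,T}\ \le\ \mathrm{Reg}(k,T)\ \le\ c_n\sqrt{k^{\,w}\,T\log T},$$
*where $c_n$ depends only on $n$.*

A relevant action has a live child, so its schedule has positive width. Hence if $w=0$, an optimal schedule has no relevant action, its reward is the observational one, and the regret is zero.

For a single schedule, such as a dynamic treatment regime, Theorem 1 is entirely graphical. For the whole policy space, it converts the question of possible optimality into an exact exponent. Some examples follow.

- **The diagnostic problem.** The trivial trek at $X$ and the trek $C_1\leftarrow W$ give rank 2 into $\mathrm{Pa}(Y)$. Every trek from a test to this set uses $W$ on its left side. The other families have at most two members, so $w=2$.
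- **Markov decision processes.** With observed states and a terminal reward, the usual schedule has width 2. This is the familiar product of states and actions.
- **Pruning.** Let $X_1,\dots,X_\ell\to Z\to Y$, with every variable except $Y$ intervenable and no contexts. The schedule $(X_1,\dots,X_\ell)$ has width $\ell$ but is not possibly optimal, and $w=1$. Adding $Z\leftrightarrow Y$ makes it possibly optimal, and then $w=\ell$.
- **A variable that counts twice.** Take $C_1\leftrightarrow C_2\to W_1\to Y$, $C_2\leftrightarrow W_2\to Y$ and $X\to Y$, with contexts $C_1,C_2$ and action $X$. Deleting $C_2$ and $X$ disconnects the history from $\mathrm{Pa}(Y)$. Yet $w=3$, because $C_2$ lies on the left of one trek and the right of another.

Theorem 1 follows from Theorems 2 and 3 below. All proofs are in the appendices.

## 3 Learning at the Rate of the Width

The learner may estimate very large tables, but their errors average out over the entries that the history cannot predict. We quantify this effect.

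Fix $\sigma$ and renumber its relevant actions as $X_1,\dots,X_m$. Put $\mathbf H_0=\emptyset$. Let $\mathbf O_t$ be the natural part of $\mathbf H_{t+1}\setminus\mathbf H_t$ for $t<m$, and let $\mathbf O_m=\{Y\}$. The sets $\mathbf N_t=\mathrm{An}(\mathbf H_t\cup\mathbf O_t)$ are nested. The set $\mathbf N_t$ contains no action after $X_t$, and $\mathbf N_m$ is the whole relevant set.

**Lemma 1.** *Let $\Pi$ be a nonempty set of reduced policies, and let $\mathbf B\subseteq\mathbf N_t$. Some mixture of policies in $\Pi$ has a law $\nu$ such that, for every $\pi\in\Pi$,*
$$\sum_h\Big(\sum_b\frac{P_\pi(h,b)^2}{\nu(b)}\Big)^{1/2}\le k^{\,r(\mathbf H_t,\mathbf B)/2}.\tag{1}$$
*Here $h$ and $b$ range over the values of $\mathbf H_t$ and $\mathbf B$, and $0/0=0$.*

The left side of (1) is an average of standard errors, one for each history. Lemma 1 explains why a rank from linear models governs arbitrary discrete mechanisms.

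**Lemma 2.** *Let $K=k^n$, $L=\log(KT)$ and $0<\gamma\le1$. Let $\Pi$ be a nonempty set of reduced policies, each within $\gamma$ of $\mu^*_\sigma$. By playing policies from $\Pi$ for*
$$O\big(L\,(k^{w(\sigma)}/\gamma^2+K^2/\gamma+K^7)\big)$$
*rounds, one can estimate all their rewards within $\gamma/8$, with probability at least $1-T^{-2}$.*

The proof expands the error around the optimal value function, an idea used for tabular reinforcement learning in [15]. Combining the lemma with policy elimination, as in [16], gives the upper bound.

**Theorem 2.** *For all $k,T\ge2$, a learner that plays only reduced policies of possibly-optimal schedules has expected regret*
$$O\Big(\sqrt{k^wT\log(kT)}+k^{7n}\log^2(kT)\Big).$$

The constants in Lemma 2 and Theorem 2 depend only on $n$. The second term is absorbed by the first when $T\ge k^{8n^2}$.

## 4 A Matching Lower Bound and Possible Optimality

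A system of $r$ treks lets the history determine $r$ coordinates of a table entry. The agent chooses some coordinates and only observes others, and the two kinds may alternate in time. We first study this problem without the graph.

A *tree game* has $r$ levels and branching factor $p$. Each level is a *chance* level or a *choice* level. Each leaf $j$ has an unknown vector $\theta(j)\in\{\pm\varepsilon\}^d$. A play descends from the root, uniformly at chance levels and as the player decides at choice levels. It returns the leaf and $d$ independent signs with means $\theta(j)$.

The value of a leaf is the maximum of $\langle a,\theta(j)\rangle/d$ over sign vectors $a$ with product $1$. Averaging at chance levels and maximizing at choice levels defines $\mathrm{Val}(\theta)$. For $d\ge2$ it lies in $[0,\varepsilon]$.

**Lemma 3.** *For $r\ge1$ and $0<\alpha<1$ there are $d\ge2$ and $g>0$ with the following property. For all large $p$, every tree game of depth $r$ with $\varepsilon\le1/p$ has two priors whose mean values differ by at least $g\varepsilon$. No test using at most $p^{r-\alpha}/\varepsilon^2$ plays distinguishes them with advantage above $1/p$.*

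The *advantage* is the difference between the test's acceptance probabilities. The priors hide parities, a simple form of the moment matching used in support-size estimation [18].

To embed the game, the reward must depend on variables that reach $Y$ only through the agent. The agent must therefore have reason to report them truthfully. Give each relevant variable a *label* from a finite set. A natural variable computes its label, and an action includes its label in its value.

**Lemma 4 (Audit).** *One can add coordinates and independent noise so that the mechanism of $Y$ decodes all labels and accepts or rejects. The added domain sizes depend only on $\mathcal G$ and the label sets. Moreover:*

1. *Every $\sigma$-policy extends to one that is always accepted and correctly decoded.*
2. *Under every $\sigma$-policy, $P(\text{accept with a wrong decoding})\le\min\{1/10,\ P(\text{reject})\}$.*
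3. *The new coordinates of a natural variable depend only on the new noise and on the actions and labels among its ancestors.*

The audit builds on the indexed-secret device of van Merwijk, Carey and Everitt [7]. It also shows that equivalent schedules offer no extra means of exploration.

**Lemma 5.** *Let $\tau$ be equivalent to $\sigma$. Then $\tau$ leaves $\mathbf R$ natural and contains every relevant action of $\sigma$. A context in $\mathbf R$ that is available to such an action under $\tau$ is also available to it under $\sigma$.*

**Lemma 6 (Embedding).** *Let $\sigma$ be possibly optimal, $r=w(\sigma)\ge1$ and $d\ge2$. There are constants $\mu_0$ and $k_0,\lambda,\Delta>0$ with the following property. For every large prime $p\le k/k_0$ and every $\varepsilon\le p^{-n^2}$, there are a tree game of depth $r$, $k$-valued SCMs $\mathcal M_\theta$, and a reference SCM $\mathcal M_0$ such that:*

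1. *$\mu^*(\mathcal M_\theta)=\mu_0+\lambda\,\mathrm{Val}(\theta)$.*
2. *A round following a schedule equivalent to $\sigma$ can be simulated by one play, without knowing $\theta$.*
3. *Any other allowed policy has regret at least $\Delta$ and satisfies $\mathrm{KL}(P_{\theta,\pi}\|P_{0,\pi})\le4d^2\varepsilon^2$.*

Possible optimality is what makes leaving the schedule expensive. A learner with small regret can do so only rarely, and learns almost nothing in those rounds.

**Theorem 3.** *Let $\sigma$ be possibly optimal with $w(\sigma)\ge1$. For every $\alpha>0$, all large $k$ and all $T\ge k^{8n^2}$, we have $\mathrm{Reg}(k,T)\ge\sqrt{k^{w(\sigma)-\alpha}T}$.*

## 5 Conclusions

For a fixed diagram whose variables are recorded after each round, we determined the exponent of the domain size in the long-horizon regret of mixed policies. Possible optimality selects the schedules that must be learned, and trek rank gives the cost of each. Restricting play to reduced policies of those schedules loses nothing in the exponent.

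Our results do not cover short horizons or feedback limited to the reward. The learner is not computationally efficient. We also give no algorithm for deciding possible optimality, although any superset of the possibly-optimal schedules yields an upper bound by the same proof.

## A Schedules and Relevance

**Layers.** In constructions we assume that no mechanism reads $Y$. Replacing that argument by zero changes no $\mu^*_\sigma$, because proper descendants of $Y$ in $\mathcal G_\sigma$ are neither available nor ancestors of $Y$.

Given SCMs $\mathcal M_i$ and probability weights $\lambda_i$, run the models side by side as *layers* with independent noise. Each variable other than $Y$ holds the tuple of its values, and $Y$ returns the reward of layer $i$ with probability $\lambda_i$. For every schedule, the combined model satisfies
$$\mu^*_\sigma=\sum_i\lambda_i\,\mu^*_\sigma(\mathcal M_i).\tag{2}$$
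Playing the layers separately gives "$\ge$". For "$\le$", fix the noise outside layer $i$. The other layers' coordinates of $\mathbf C_t$ are then functions of earlier actions. Hence any $\sigma$-policy induces a $\sigma$-policy in layer $i$.

**Proof of Proposition 1.** Each inequivalent pair of schedules has different values in some model. By (2), a generic combination $\mathcal M^\circ$ of these models separates all inequivalent pairs.

Among the schedules optimal in a given model $\mathcal M$, choose one that is best in $\mathcal M^\circ$. Combine $\mathcal M$ with a sufficiently small positive weight of $\mathcal M^\circ$. The chosen schedule then strictly beats every inequivalent one. ∎

**Proof of Proposition 2.** We use the notation of Section 3. For $t\ge1$ we have $\mathbf O_t\subseteq\mathbf R\setminus\mathbf A_t$. Under a hard intervention on all actions,
$$\mathbf O_t\perp\mathbf C_t\setminus\mathbf R\ \mid\ \mathbf C_t\cap\mathbf R.\tag{3}$$
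Otherwise, take a connecting walk to $\mathbf O_t$ and start it at its last visit to $\mathbf C_t\setminus\mathbf R$. This walk is $t$-open. If it has an arrowhead at its start, (R2) makes the start relevant. If not, the start is an ancestor of the first collider or of the endpoint, and (R1) applies. Both are contradictions.

Under a deterministic $\sigma$-policy, conditioning on $\mathbf C_t$ fixes all actions up to $X_t$. No later action is an ancestor of $\mathbf C_t\cup\mathbf O_t$, and no irrelevant action is an ancestor of $\mathbf R$. By (3), the law of $\mathbf O_t$ given $\mathbf H_t$ is therefore the same for all $\sigma$-policies. Define it arbitrarily at impossible histories.

Set $J_m=Y$ and $J_t(h_t,o_t)=\max_x\mathbb E[J_{t+1}\mid h_t,o_t,x]$. Put
$$\xi_t=J_t-\mathbb E[J_t\mid\mathbf H_t],\qquad \Gamma=\sum_{t<m}\big(J_t-\mathbb E[J_{t+1}\mid\mathbf H_{t+1}]\big)\in[0,m].$$
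Telescoping gives
$$Y=\mathbb EJ_0+\sum_{t=0}^m\xi_t-\Gamma.\tag{4}$$
Thus $\mu_\pi=\mathbb EJ_0-\mathbb E_\pi\Gamma$. The policy that takes maximizing actions is reduced and has $\Gamma=0$. It is optimal, and $\mu^*_\sigma=\mathbb EJ_0$. ∎

## B The Upper Bound

We restrict attention to the relevant variables. Order them topologically so that every $\mathbf N_t$ is an initial segment. This order is also topological under every reduced policy. Constants in this appendix depend only on $n$.

**Proof of Lemma 1.** Let $(\mathbf S_1,\mathbf S_2)$ be a minimum pair meeting all treks from $\mathbf H_t$ to $\mathbf B$. An action on a trek must be the common start of both sides. We may therefore move all actions from $\mathbf S_1$ to $\mathbf S_2$.

Let $\mathbf J_1$ contain the variables with a directed path to $\mathbf H_t$ that avoids $\mathbf S_1$, endpoints included. Define $\mathbf J_2$ likewise from $\mathbf B$ and $\mathbf S_2$. These sets are disjoint, and no bidirected edge joins them, since otherwise some trek would avoid the pair. Their exogenous arguments $U_1$ and $U_2$ are thus independent.

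Every action in $\mathbf N_t$ lies in $\mathbf H_t\setminus\mathbf S_1\subseteq\mathbf J_1$, so $\mathbf J_2$ contains no action. Write $s_i$ for the value of $\mathbf S_i$. Solving the equations in order shows two things. The value $b$ is a function of $(u_2,s_2)$ that does not depend on the policy. For each fixed $\pi$, the value $h$ is a function of $(u_1,s_1)$.

Let $E$ be the set of pairs $(u_2,s_2)$ that have positive probability under some policy in $\Pi$. As in optimal design [17], choose the mixture that maximizes $\sum_E P(u_2)\log\nu(u_2,s_2)$. Its derivative towards any $\pi\in\Pi$ is nonpositive, so
$$\sum_E P(u_2)\frac{P_\pi(u_2,s_2)}{\nu(u_2,s_2)}\le\sum_EP(u_2)\le k^{|\mathbf S_2|}.\tag{5}$$

The left side of (1) can only increase when $h$ is refined, by the triangle inequality. The same holds when $b$ is refined, by Cauchy–Schwarz. Since $P_\pi(u_1,s_1,u_2,s_2)\le P(u_1)P(u_2)$, it is at most
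$$\sum_{u_1,s_1}P(u_1)^{1/2}\Big(\sum_{E}P(u_2)\frac{P_\pi(u_1,s_1,u_2,s_2)}{\nu(u_2,s_2)}\Big)^{1/2}.$$
Cauchy–Schwarz and (5) bound this by $k^{|\mathbf S_1|/2}k^{|\mathbf S_2|/2}$. ∎

**Proof of Lemma 2.** For $Z\in\mathbf R$, let $\mathbf B_Z=\mathrm{Pa}(\mathbf D_Z)$. Write its values, called *cells*, as $b=(e,z)$. The c-component factorization gives $Q=\prod_Zq_Z(z\mid e)$.

Call $(t,Z)$ *active* if $Z\in\mathbf N_t$ and either $t=0$ or $\mathbf B_Z$ contains a variable live at $t$. Active pairs satisfy $r(\mathbf H_t,\mathbf B_Z)\le w(\sigma)$. Below, each concentration bound is applied with a union bound over $O(K)$ events, with constants chosen so that the total failure probability is at most $T^{-2}$.

*Step 1: choosing a mixture.* Let $\mathcal V$ be the set of configurations $v$ with $\pi(v)=1$ for some $\pi\in\Pi$. For a mixture $\rho$, write $\rho(v)$ for the average of $\pi(v)$. Choosing one policy for each $v$ gives a known mixture $\rho_0$ with $\rho_0(v)\ge1/K$ on $\mathcal V$. We use only mixtures that put weight $1/2$ on $\rho_0$. Their laws satisfy
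$$P_\pi(v)\le2K\nu(v)\qquad(\pi\in\Pi).\tag{6}$$

For a nonnegative function $Q'$ on $\mathcal V$, evaluate the left side of (1) with $\pi Q'$ in place of $P_\pi$ and $\rho Q'$ in place of $\nu$. Let $F(\rho,Q')$ be its maximum over $\pi\in\Pi$ and active pairs, with $\mathbf B=\mathbf B_Z$. Averaging the mixtures from Lemma 1 shows that some $\rho$ has $F(\rho,Q)=O(k^{w(\sigma)/2})$.

Put $\kappa=K^{-6}$. If $Q'\le2Q+\kappa$ and $Q\le2Q'+\kappa$, then
$$F(\rho,Q')\le6F(\rho,Q)+5,\tag{7}$$
and the same holds with $Q$ and $Q'$ exchanged. To check this, consider a term of the inner sum in (1).

- If $(\rho Q)(b)\ge2K\kappa$, then $(\rho Q')(b)\ge(\rho Q)(b)/4$. The new term is at most 32 times the old term plus $4K\kappa$.
- Otherwise $(\rho Q')(b)\le5K\kappa$. Since $\pi(v)\le2K\rho(v)$, the new term is at most $20K^3\kappa$.

Summing over at most $K$ values of $b$ and of $h$ gives (7).

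Play $\rho_0$ for $O(K^7L)$ rounds, and divide the empirical frequencies by $\rho_0(v)$. By Chernoff bounds, the result $Q'$ satisfies the hypotheses of (7). Choose $\rho$ to minimize $F(\rho,Q')$ within an additive 1. Then $F(\rho,Q)=O(k^{w(\sigma)/2})$.

*Step 2: linearizing the estimate.* Draw $N$ fresh rounds from this mixture, whose law is $\nu$. Let $\hat q_Z$ be the empirical kernels, arbitrary in unseen rows. Set $\hat\mu_\pi=\sum_v y\,\pi(v)\prod_Z\hat q_Z$ and $\eta=K^2L/N$.

Call a cell *heavy* if $N\nu(b)\ge c_0L$, for a large constant $c_0$. Define $\delta_Z(b)=\hat q_Z/q_Z-1$ on heavy cells, and $\delta_Z(b)=0$ elsewhere. Chernoff bounds give the following.

- On heavy cells, $|\delta_Z(b)|=O(\sqrt{L/(N\nu(b))})$, which is at most $1/2$.
- A row $e$ that contains a heavy cell has count $N_e\ge N\nu(e)/2$.
- Every other cell has count $O(L)$.

By (6), for every $\pi\in\Pi$,
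$$P_\pi(\text{some cell is not heavy})=O(\eta),\quad \mathbb E_\pi\delta_Z^2=O(\eta),\quad \mathbb E_\pi\big|\mathbb E_\pi[\delta_Z\mid\text{predecessors of }Z]\big|=O(\eta).\tag{8}$$
For the last bound, the conditional mean vanishes in a row without heavy cells. In any other row, its magnitude is at most the sum of $q_Z+\hat q_Z$ over the non-heavy cells. After multiplication by $\nu(e)$, each such cell contributes $O(L/N)$.

When all cells are heavy, the estimated probability is $P_\pi(v)\prod_Z(1+\delta_Z)$. Also $\prod_Z(1+\delta_Z)=1+\sum_Z\delta_Z+O(\sum_Z\delta_Z^2)$. By (8), these configurations have estimated mass $1-O(\eta)$. Hence
$$\hat\mu_\pi-\mu_\pi=\sum_Z\mathbb E_\pi[\delta_ZY]+O(\eta).\tag{9}$$

*Step 3: bounding the linear term.* Substitute (4) into (9). The constant contributes $O(\eta)$. Since $\mathbb E_\pi\Gamma\le\gamma$, Cauchy–Schwarz gives $|\mathbb E_\pi\delta_Z\Gamma|=O(\sqrt{\eta\gamma})$. For $\mathbb E_\pi[\delta_Z\xi_t]$ there are three cases.

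If $Z\notin\mathbf N_t$, then $\xi_t$ is a function of the predecessors of $Z$. The term is $O(\eta)$ by (8).

If $Z\in\mathbf N_t$ and the pair is inactive, d-separation gives $\mathbf B_Z\perp\mathbf O_t\mid\mathbf H_t$. The term is zero.

If the pair is active, the term equals $\sum_hP_\pi(h)\sum_b\delta_Z(b)f_h(b)$, where $f_h(b)=\mathbb E[\xi_t1\{\mathbf B_Z=b\}\mid h]$. This function does not depend on $\pi$, and $|f_h(b)|\le P(b\mid h)$.

Condition on the sampled rows of the table of $Z$. The inner sum is then a sum of independent centered variables. A sample in a heavy cell $(e,z)$ contributes $f_h(e,z)/(N_eq_Z(z\mid e))$ before centering, and other samples contribute zero. The total variance is at most
$$s_h^2=\frac2N\sum_b\frac{P(b\mid h)^2}{\nu(b)}.$$
Each summand is $O(s_h/\sqrt L)$, because only heavy cells enter. Bernstein's inequality bounds the inner sum by $O(s_h\sqrt L)$, simultaneously for all $h$. Averaging over $h$ gives $O(F(\rho,Q)\sqrt{L/N})$ for all $\pi\in\Pi$ at once.

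Altogether,
$$|\hat\mu_\pi-\mu_\pi|=O\Big(\sqrt{k^{w(\sigma)}L/N}+\sqrt{\eta\gamma}+\eta\Big).$$
Take $N$ to be a sufficiently large multiple of $L(k^{w(\sigma)}/\gamma^2+K^2/\gamma)$. ∎

**Proof of Theorem 2.** Start with all reduced policies of possibly-optimal schedules. By Propositions 1 and 2, one of them is optimal.

In phase $i=0,1,\dots$, put $\gamma=2^{-i}$ and apply Lemma 2 to the survivors of each schedule. Keep the policies whose estimates are within $\gamma/4$ of the largest estimate. If all estimates are accurate, induction shows that an optimal policy survives and that every policy entering the next phase is within $\gamma/2$ of $\mu^*$.

A phase costs $O(Lk^w/\gamma+K^7L)$ regret. The phases with $\gamma\ge\sqrt{k^wL/T}$ therefore cost $O(\sqrt{k^wLT}+K^7L^2)$. All later rounds together cost at most $\sqrt{k^wLT}$. Estimation failures add $O(1)$ in expectation. ∎

## C The Lower Bound

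**Proof of Lemma 3.** Put $\beta=\alpha/(r+2)$ and fix an integer $d>(r+2)/\beta$. Constants may depend on $r$ and $d$. Merge consecutive choice levels into one.

We construct a *positive* and a *negative* prior for each subtree of original height $h$. Their mean values will differ by $\Omega(\varepsilon)$. With a budget of $p^{h-(h+2)\beta}/\varepsilon^2$ plays, every test will have advantage $O(p^{h-\beta d})$. The case $h=r$ proves the lemma.

*Leaves.* Choose the signs of $\theta$ uniformly, subject to product $1$ under the positive prior and $-1$ under the negative prior. The values are $\varepsilon$ and $\varepsilon(1-2/d)$.

Let $P_\pm$ be the laws of the budgeted samples of one sign with mean $\pm\varepsilon$. Their total variation distance is $O(p^{-\beta})$ by Pinsker's inequality. The two laws of the data differ by $2^{1-d}(P_+-P_-)^{\otimes d}$. The advantage is therefore $O(p^{-\beta d})$.

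For an internal node, write $B$ and $\zeta$ for the budget and advantage of its children. We have $B\ge d$ for large $p$.

*Chance nodes.* Draw all children independently from the prior of the node's own type. The mean gap is unchanged. In $p^{1-\beta}B$ plays, some child receives more than $B$ plays with probability at most $p(ep^{-\beta})^B=O(p^{1-\beta d})$. Stop the test if this happens, and change the children's priors one at a time. The advantage is at most $p\zeta+O(p^{1-\beta d})$.

*Choice nodes.* Split the $A$ children into $d$ groups, each of size at least $A/(2d)$. Choose one *special* child uniformly in each group. All other children are negative. Choose the types of the special children uniformly, subject to an odd number of positives under the positive prior and an even number under the negative prior. Given their types, the children are independent.

Each child is a leaf or a chance node. By Hoeffding's inequality, with probability $1-o(1)$ all children have values within $o(\varepsilon)$ of their type's mean. A positive child always exists under the positive prior. Under the negative prior, none exists with probability $2^{1-d}$. The mean gap is thus still $\Omega(\varepsilon)$.

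Allow $Ap^{-\beta}B$ plays, which is at least the required budget. Call a child *opened* once more than $B$ plays of it are requested. At most $Ap^{-\beta}$ children are opened. Let $z_\ell$ be the largest probability, over fixed type patterns, that at least $\ell$ special children are opened.

Consider the event that special child $i$ is the $(\ell+1)$st special child to be opened. Deciding it uses at most $B$ answers from that child. Making the child negative therefore changes its probability by at most $\zeta$. The child's position is then independent of the interaction and of the other positions. Hence
$$z_{\ell+1}\le d\,(\zeta+2dp^{-\beta}z_\ell),\qquad z_0=1,$$
which gives $z_d=O(\zeta+p^{-\beta d})$.

Finally, consider the event that the test accepts and $i$ is the least index of an unopened special child. Flipping that child's type exchanges the two priors, and changes the probability of this event by at most $\zeta$. The advantage is at most $d\zeta+z_d$, as required. ∎

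**Relays.** The remaining proofs use a parity construction like those in [6, 7]. A variable *shows* a quantity by including it in its value. Coordinates of $Y$ are computed inside its mechanism.

Cut a walk at its colliders into treks. For each trek, draw a fresh uniform sign vector, called a *pad*, at its starting vertex or bidirected edge. Copy the pad down both sides, using separate coordinates for repeated visits. Each collider shows only the coordinatewise product of the two pads that reach it. The endpoints receive the first and last pads. Two properties follow.

- The first pad equals the last pad times the product of the collider displays.
- Multiplying all pads by one fixed sign vector preserves their joint law and every collider display.

We use $t$-open walks from Definition 3, stopped at their first visit to $Y$. All their vertices are relevant: the colliders by (R2) and the others by (R1). No relevant variable is a proper descendant of $Y$, so $Y$ never has to forward a pad.

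**Proof of Lemma 4.** List the relevant variables in an order in which Definition 3 produces them, starting with $Y$. Each variable has a *message*. It consists of its label and of items added for variables later in the list. Working backwards through the list therefore gives finite message sets.

If (R1) produces $V$ as a parent of $V'$, then $V$ shows its message, and $V'$ includes that message in its own.

Suppose (R2) produces $C$ from an action $X_t$ and a walk to $Z\notin\mathbf A_t$. For each possible message $\ell$ of $C$, run an independent relay along the walk, with at least $10n$ possible pads. The variable $C$ shows its actual message and only the first pad indexed by that message. The variable $Z$ includes the table of all last pads in its message. The action $X_t$ includes in its message a *report*, which consists of a claimed message of $C$ and a claimed last pad for that message.

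The mechanism of $Y$ decodes the messages in list order, reading each from an earlier decoded message or report. It accepts if every decoded report agrees with the corresponding decoded table.

The action $X_t$ sees $C$ and all colliders of the walk, so it can always report correctly. This proves part 1. Part 3 holds by construction.

For part 2, call a report a *lie* if its claimed message is wrong. Fix $C$ and $\ell$, and multiply all pads of index $\ell$ by one sign vector. Within $\mathbf A_t$, these pads are read only by three kinds of variables:

- carriers outside $\mathbf C_t$, which do not put them in messages;
- colliders, whose displays are unchanged;
- $C$, which shows the pad only if its message is $\ell$.

Proceeding in topological order, the event that the message of $C$ differs from $\ell$ is preserved. On that event, $\mathbf C_t$ and the report are unchanged, while the last pad is multiplied. A lie therefore matches the true table with conditional probability at most $1/(10n)$.

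If some lie is accepted, consider the first lie in list order. Its report and table are decoded correctly, so it matches the true table. A union bound gives
$$P(\text{accept and some lie})\le\tfrac1{10}P(\text{some lie}).$$
A wrong decoding requires a lie, so both bounds in part 2 follow. ∎

**Proof of Lemma 5.** For $V\in\mathbf R$, audit a single input bit held by $V$. Pay 1 if the audit accepts and decodes 1. The optimal reward of $\sigma$ is 1 when the input is constantly 1, and at most $1/10$ when it is constantly 0. By equivalence, the same holds for $\tau$. The two models differ only in the mechanism of $V$, so $\tau$ leaves $V$ natural.

A relevant action $X$ has a child $V\in\mathbf R$. Let $X$ supply the input bit of $V$, with natural value 0. Then $\sigma$ earns 1, whereas $\tau$ would earn at most $1/10$ without acting on $X$. So $\tau$ contains $X$.

Now suppose that $C\in\mathbf R$ is available to $X$ under $\tau$ but not under $\sigma$. Let $C$ show a fresh fair bit $c$, and let $X$ show a bit $x$. For each $b\in\{0,1\}$, run one audit at $C$ with input $1\{c=b\}$ and one at $V$ with input $1\{x=b\}$. The four audits use independent noise. Pay 1 if both audits pay for some $b$.

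Under $\tau$, set $x=c$ and play each audit optimally for input 1. An audit whose realized input is 1 evolves exactly as with constant input 1. The reward is therefore 1.

Under $\sigma$, the variable $C$ is not an ancestor of any context available to $X$. Hence $P(x=c)=1/2$. If $x\ne c$, a reward requires some audit to pay on input 0. On that event, the run coincides with the run in which this audit's input is fixed to 0. As in the proof of (2), the policy then induces a $\sigma$-policy for that audit, so the event has probability at most $1/10$. The expected reward is at most $1/2+4/10<1$, which contradicts equivalence. ∎

**Proof of Lemma 6.** Fix $X_t$, $\mathbf D$, a live variable $W\in\mathrm{Pa}(\mathbf D)$, and $r$ treks that attain the width. Let $\mathbf B\subseteq\mathrm{Pa}(\mathbf D)$ be their right endpoints.

We first build one layer, in which all mechanisms outside $\mathbf R$ are constant. We add the internal coordinates of $Y$ to the record of each round. Proving parts 2 and 3 for this larger record suffices.

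*Step 1: the tree.* Give each relevant variable a symbol in $\mathbb F_p$, and give each trek a source. If the trek starts at an action, the source is that action's symbol. Otherwise it is a fresh uniform exogenous symbol, supplied to the starts of both sides. The symbol of a natural variable is a linear combination of the sources supplied to it and the symbols of its parents. Symbols of actions that are not sources are ignored.

Consider the two linear maps from the sources to the symbols at the left endpoints and at the right endpoints. Each determinant is a nonzero polynomial in the coefficients. Indeed, using coefficient 1 along the disjoint sides in question, and 0 elsewhere, gives the identity matrix. The product of the determinants has degree at most $2n^2$. For $p>2n^2$ we can therefore make both maps invertible.

After earlier actions are subtracted, the symbols available to an action are linear forms in the random sources. Their spans increase with time. At $X_t$ they include all such forms, because the left map is invertible. Choose a basis adapted to these nested spans. List the basis forms and the action sources in order of time.

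This list $j\in\mathbb F_p^r$ is the leaf of our tree game. The basis forms are its chance levels, and the action sources are its choice levels. Since the right map is invertible, $j$ is a bijective function of the symbols of $\mathbf B$. We use that function to define $j$ under arbitrary interventions.

*Step 2: the reference layer.* Relay a pad in $\{\pm1\}^d$ along a $t$-open walk from $W$ to some $Z\in\mathbf R\setminus\mathbf A_t$. The variable $W$ shows the first pad $s$. Each $V\in\mathbf D$ shows a private uniform vector $b_V\in\{\pm1\}^d$. The action $X_t$ includes a sign vector $a$ with product 1. Define
$$\omega=s\prod_{V\in\mathbf D}b_V,\qquad \psi=\frac12+\frac{\langle a,\omega\rangle}{2d}.$$

Take as labels the vectors $b_V$, the collider displays, the last pad, and $a$. They determine $\psi$. Add the audit, and let $\hat\psi$ be the decoded score. The reward has mean $(1+\hat\psi)/2$ on acceptance and is zero on rejection.

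Two facts hold for $\sigma$-policies in this layer.

**(F1)** The leaf $j$ is a function of $\mathbf H_t$, and its possible laws are exactly those of strategies in the tree game. Indeed, each action depends only on the forms already revealed and on noise independent of the random sources. Each chance coordinate is thus uniform given its predecessors. Conversely, each action can compute all earlier coordinates.

**(F2)** The vector $\omega$ is uniform and independent of $\mathbf H_t$. Multiplying all pads of the relay by a sign vector multiplies $\omega$ by that vector. The only label that changes is at $Z\notin\mathbf A_t$, and $W\notin\mathbf C_t$. By part 3 of Lemma 4, $\mathbf H_t$ is unchanged.

*Step 3: the perturbation.* We change how the $b_V$ are generated, independently in each coordinate $i$. The construction is related to the local perturbations in [19].

Fix a rooted bidirected spanning tree of $\mathbf D$. The confounder on each tree edge carries an independent fair sign for every possible leaf. Assign each member of $\mathbf B$ to a variable of $\mathbf D$ that equals it or is its child.

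Each $V\in\mathbf D$ privately guesses a uniform leaf $j_V$. If the symbols assigned to $V$ disagree with this guess, it outputs a fresh fair sign. Otherwise it outputs the product of its incident edge signs indexed by $j_V$. In this second case, the root also multiplies by a private sign with mean $p^{r|\mathbf D|}\theta_i(j_V)\in[-1,1]$. Finally, one variable of $\mathbf D$ that equals $W$ or is its child multiplies its output by $s_i$.

Condition on the symbols, the pads and the guesses. The product of a nonempty set of these outputs has nonzero mean only if it contains no fresh fair sign and every edge sign cancels. This forces the set to be all of $\mathbf D$ and every guess to equal the true leaf. The guesses all equal the true leaf with probability $p^{-r|\mathbf D|}$. So, given the symbols and pads, the outputs have law $2^{-|\mathbf D|}(1+\theta_i(j)\omega_i)$.

All other coordinates are generated as before. Using $P_\pi=\pi Q$, every policy that leaves $\mathbf D$ natural satisfies
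$$P_{\theta,\pi}(v)=P_{0,\pi}(v)\prod_{i=1}^d\big(1+\theta_i(j)\,\omega_i\big).\tag{10}$$
If a policy acts on a member of $\mathbf D$, the remaining outputs are fair and independent, so $P_{\theta,\pi}=P_{0,\pi}$.

By (10) and (F2), under a $\sigma$-policy the law of $\mathbf H_t$ is unchanged, and $\mathbb E[\omega\mid\mathbf H_t]=\theta(j)$. By (F1), the largest mean of $\psi$ is $(1+\mathrm{Val}(\theta))/2$.

Relative to $(1+\psi)/2$, an accepted wrong decoding gains at most $1/2$, and a rejection loses at least $1/2$. By Lemma 4, lying cannot help. The optimal reward of $\sigma$ in this layer is therefore $3/4+\mathrm{Val}(\theta)/4$.

*Step 4: the other schedules.* Take an SCM that witnesses the possible optimality of $\sigma$. Combine it with our layer, giving our layer a small constant weight. By (2), every inequivalent schedule in $\mathbb S$ loses at least a constant $\Delta$, and equivalent schedules tie with $\sigma$. This proves part 1 and the regret claim in part 3.

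Each variable needs at most $k_0p$ values, where $k_0$ does not depend on $p$. Mechanisms read any unused value as a fixed default. Equation (10) still holds in the combined model. For large $p$, its likelihood ratio lies within $1\pm2d\varepsilon$. Hence $\mathrm{KL}\le\chi^2\le4d^2\varepsilon^2$, which completes part 3.

For part 2, let $\pi$ follow a schedule $\tau$ equivalent to $\sigma$. Fix its randomness and the noise of the witness layer. Each relevant action is then a function of the contexts in $\mathbf R$ that precede it. By Lemma 5, $\tau$ leaves $\mathbf R$ natural and acts on all relevant actions. These contexts are thus not descendants of $Y$, so they are available under $\tau$. By Lemma 5 again, they are available under $\sigma$.

Thus $\pi$ acts on the relevant variables of our layer as a $\sigma$-policy, and (F1) and (F2) apply. Play the tree strategy whose leaf law is $P_{0,\pi}(j)$, and receive $(j,\omega)$. Then sample the record from $P_{0,\pi}(\cdot\mid j,\omega)$. By (10), it has law $P_{\theta,\pi}$. ∎

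**Proof of Theorem 3.** We may assume $\alpha<1$. Put $r=w(\sigma)$. Apply Lemma 3 with $\alpha/2$ to obtain $d$ and $g$, and then apply Lemma 6. Choose a prime $p$ between $k/(3k_0)$ and $k/k_0$, and set
$$\varepsilon=\big(p^{\,r-\alpha/2}/T\big)^{1/2}\le p^{-3n^2}.$$
All $o(1)$ terms below tend to zero as $k\to\infty$, uniformly in $T$.

Suppose that a learner has regret at most $c\varepsilon T$ in every $\mathcal M_\theta$, where $c=g\lambda/4$. Let $\bar Y$ be its average observed reward. The reward noise is a sum of bounded martingale differences, so
$$\mathbb E|\bar Y-\mu^*|\le c\varepsilon+T^{-1/2}=(c+o(1))\varepsilon.$$

Let $\phi$ be $(\bar Y-\mu_0)/(\lambda\varepsilon)$, clipped to $[0,1]$. Then $\mathbb E|\phi-\mathrm{Val}(\theta)/\varepsilon|\le g/4+o(1)$. Accepting with probability $\phi$ distinguishes the two priors with advantage at least $g/2-o(1)$.

Now simulate this test in the tree game. Use one play for each round that follows a schedule equivalent to $\sigma$. Draw every other round from $\mathcal M_0$. In the real interaction, the expected number of these other rounds is at most $c\varepsilon T/\Delta$. By the chain rule, the divergence of the real interaction from the simulated one is at most
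$$4d^2\varepsilon^2\cdot c\varepsilon T/\Delta=O(\varepsilon p^r)=o(1).$$

By Pinsker's inequality, the simulated test still has advantage at least $g/2-o(1)$. It uses at most $T=p^{r-\alpha/2}/\varepsilon^2$ plays, which contradicts Lemma 3. Therefore
$$\mathrm{Reg}(k,T)\ge c\varepsilon T=c\sqrt{p^{\,r-\alpha/2}\,T}\ge\sqrt{k^{\,r-\alpha}\,T}$$
for all sufficiently large $k$. ∎
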